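# STRONGLY MONOTONE QUASI-EQUILIBRIUM PROBLEMS: LIPSCHITZ MODULI CAN BE EXPONENTIAL AT EVERY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$-strongly monotone quasi-equilibrium problems whose bifunction is convex and $R$-Lipschitz in its second variable. The constraints are given by an $L$-Lipschitz map with convex graph, evaluated at the sum of a parameter and a nonexpansive function of the unknown. The parameter ranges over a Euclidean ball of radius $r$ in $\mathbb R^p$. Put $k=2RL/m$ and $J=(1+k/(4r))^p$. We construct uniquely solvable quasi-variational inequalities, with $m,R,L,r$ independent of $p$, whose pointwise Lipschitz modulus is exponential in $p$ at every parameter of the ball. Among problems with given $k,r,p$, this lower bound comes arbitrarily close to $\sqrt{J^2-1}$, while the mean modulus never exceeds $3\sqrt{J^2-1}$. For equilibrium problems, the corresponding sharp value is $\sqrt{pk/(2r)}$. For strongly convex quasi-optimization problems with $r>k$, some parameter has a modulus bounded independently of $p$. We also prove that the supremum of the proportion of parameters with several solutions is exactly $\min\{1,(J-1)/2\}$.

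**Keywords.** Quasi-equilibrium problems; Quasi-variational inequalities; Approximate solutions; Lipschitz modulus; Piecewise isometries.

## 1. INTRODUCTION

Consider a closed convex subset $C$ of a normed space $X$, a bifunction $f:C\times C\to\mathbb R$, and constraint maps $K_\lambda:C\rightrightarrows C$ indexed by a parameter $\lambda$. The parametric quasi-equilibrium problem asks for $\bar x\in K_\lambda(\bar x)$ satisfying

$$\mathrm{QEP}(f,K_\lambda(\cdot))\qquad f(\bar x,y)\ge0,\quad\forall y\in K_\lambda(\bar x).$$

Constraints that do not depend on the unknown give the equilibrium problem of Blum and Oettli [1]. The choice $f(x,y)=\langle T(x),y-x\rangle$ gives a quasi-variational inequality. When $T$ is the gradient of a convex function, this is a quasi-optimization problem.

Quantitative stability was established for equilibrium problems in [2] and for quasi-optimization problems in [3]. Ait Mansour, Bahraoui and El Bekkali [4] then treated quasi-equilibria. Their Theorem 6.2 bounds the Hausdorff distance between sets of $\varepsilon$-approximate solutions:

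$$h\big(\varepsilon\text{-SQ}(\lambda),\varepsilon\text{-SQ}(\lambda')\big)\le(1+t)\varepsilon+t\|\lambda-\lambda'\|.\tag{1.1}$$

Here $t=k/(1-k)$ and $k=2RL/m<1$, where $R$ is a Lipschitz constant of $f(x,\cdot)$, $L$ is one of the constraints, and $f(x,y)+f(y,x)\le-m\|x-y\|$. No dimension enters the estimate. However, no operator on a nontrivial convex set satisfies this monotonicity condition of order one (Remark 2.1). We ask how much of (1.1) survives under the usual condition of order two.

For arbitrary Lipschitz constraints it can fail at every parameter, whatever $t$ is (Remark 2.2). We therefore take constraints generated by a map with convex graph, as in the elastic traffic models [5] that motivate [4]. The parameter ranges over a ball $\Omega\subset\mathbb R^p$ of radius $r$. Let $\ell(\lambda)$ be the infimum of the $t$ for which (1.1) holds when $\varepsilon$ is small and $\lambda'$ is close to $\lambda$, and set

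$$J=\Big(1+\frac{k}{4r}\Big)^p .$$

Under assumptions $(A_0)$–$(A_3)$ below, our main result is

$$\sqrt{J^2-1}\ \le\ \sup\ \inf_{\lambda\in\Omega}\ell(\lambda)\ \le\ 3\sqrt{J^2-1},\tag{1.2}$$

where the supremum runs over all problems with the given $k,r,p$. Thus even the most favourable parameter may have an exponentially large modulus. The examples have a unique solution, a piecewise affine operator, and a constraint set that moves by a linear translation.

Neither of the two classes generalized by quasi-equilibria behaves in this way. For instance, take $m=1$, $R=30$, $L=1/120$ and $r=2$, so that $k=1/2$.

- Every strongly convex quasi-optimization problem with these constants has a parameter with $\ell\le1$.
- Every equilibrium problem with these constants has a parameter with $\ell\le\sqrt{p/8}$.
- Some quasi-variational inequality with these constants has $\ell\ge\sqrt{1.05^{2p}-1}$ at all parameters.

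We also find the exact worst-case proportion of parameters at which uniqueness fails. In particular, the critical radius is

$$r_p=\frac{k}{4(3^{1/p}-1)}\sim\frac{pk}{4\ln3}.\tag{1.3}$$

If $r>r_p$, the solution is unique on a set of positive measure. If $r<r_p$, it may be unique nowhere.

Earlier Lipschitz estimates use further structure: polyhedral constraints and a Lipschitz operator [6], a smallness condition involving the Lipschitz constant of the operator [7, 8], order and concavity properties [9], or second-order conditions at a reference solution [10]. Monotone maps are differentiable almost everywhere [11, 12], and bounds on the nearly singular sets of convex functions appear in [13]. We know of no earlier lower bound of the type (1.2).

Our upper bounds combine Minty's parametrization [14] with the area formula, as in [12], and with the index argument familiar from equilibrium theory [15]. The examples are the main contribution. They come from a recursion which, for $p=2$, produces Miura's folding pattern [16], and from a corrugation step of Nash–Kuiper type [17]. Maps with prescribed singular values almost everywhere are known from convex integration [18, 19]. The explicit recursion lets us control every point.

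Section 2 contains the assumptions. Section 3 studies the selection map, and Section 4 builds the examples. The main theorems are stated and proved in Section 5.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B_t$ for the closed ball of radius $t$ about $0$ in $\mathbb R^p$, and $\Omega$ for the interior of $B_r$. The excess and the Hausdorff distance are

$$e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad h(A,B)=\max\{e(A,B),e(B,A)\}.$$

The symbol $\Delta$ denotes the difference of a quantity at two points. The mean of a nonnegative function over $\Omega$ is its upper Lebesgue integral divided by $\operatorname{vol}\Omega$.

A problem is called *admissible* if the following conditions hold, with $m,R,L>0$.

$(A_0)$ For $\lambda\in\Omega$, $K_\lambda(u)=\Gamma(\lambda+\rho(u))$. Here $\rho:C\to\mathbb R^p$ is nonexpansive, and $\Omega+\rho(C)$ lies in a compact convex set $D\subset\mathbb R^p$. The map $\Gamma:D\rightrightarrows C$ has nonempty closed values and convex graph, and $h(\Gamma(d),\Gamma(d'))\le L|d-d'|$.

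$(A_1)$ $f(x,y)+f(y,x)\le-m\|x-y\|^2$ for all $x,y\in C$.

$(A_2)$ For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and $R$-Lipschitz.

$(A_3)$ For each $d\in D$, there is $\sigma(d)\in\Gamma(d)$ such that $f(\sigma(d),y)\ge0$ for all $y\in\Gamma(d)$.

Condition $(A_0)$ implies the Lipschitz inequality in hypothesis $(\tilde H_0)$ of [4]. A typical $\Gamma(d)$ is the set of nonnegative path flows meeting the demands $Ld_1,\dots,Ld_p$ of $p$ origin-destination pairs. Throughout, $k=2RL/m$ and $J=(1+k/(4r))^p$.

By $(A_1)$, the point $\sigma(d)$ is unique. The implicit selection map is therefore $S_\lambda(u)=\sigma(\lambda+\rho(u))$. Its fixed points form the solution set $\mathrm{SQ}(\lambda)$. Following [4], we put

$$\varepsilon\text{-SQ}(\lambda)=\{u\in C:\|u-S_\lambda(u)\|\le\varepsilon\}.$$

**Definition 2.1.** The *pointwise Lipschitz modulus* at $\lambda\in\Omega$ is

$$\ell(\lambda)=\limsup_{\lambda'\to\lambda}\frac{h(\mathrm{SQ}(\lambda),\mathrm{SQ}(\lambda'))}{|\lambda-\lambda'|}.$$

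Lemma 3.2 shows that this agrees with the description in the introduction.

**Remark 2.1.** Suppose that $\langle Tx-Ty,x-y\rangle\ge m\|x-y\|^\gamma$ on $C$. Adding this inequality over $n$ equal pieces of a segment gives

$$\langle Tx-Ty,x-y\rangle\ge mn^{2-\gamma}\|x-y\|^\gamma .$$

If $\gamma<2$, then $C$ is a singleton. So the exponent in $(A_1)$ is the smallest one that is meaningful for quasi-variational inequalities.

**Remark 2.2.** Without convexity of the graph, $\ell$ can be infinite everywhere. Let $D=[-\frac12,\frac12]$, $\rho=0$ and $L<1$, and let $T$ be the identity on the disc of radius $2$ in $\mathbb R^2$. The function $\sum_j2^{-j}\cos(4^j\pi d)$ is $\frac12$-Hölder and pointwise Lipschitz nowhere [20]. Let $g$ be a positive multiple of it with $|g|\le\pi/3$ and $|\Delta g|^2\le L|\Delta d|$. Put

$$v=(\cos g,\sin g),\qquad\Gamma(d)=\overline{\operatorname{conv}}\{v(d')+L|d-d'|e_1:d'\in D\}.$$

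Then $\Gamma$ is $L$-Lipschitz, and

$$\langle v(d),v(d')+L|d-d'|e_1-v(d)\rangle\ge-\tfrac12|\Delta g|^2+\tfrac12L|\Delta d|\ge0.$$

Hence $\sigma=v$ and $\ell\equiv\infty$.

Call $\lambda$ a *regular value* of $N:\mathbb R^p\to\mathbb R^p$ if $N$ has an invertible derivative at every point of $N^{-1}(\lambda)$. We use three classical facts.

$(F_1)$ If $N$ is Lipschitz, almost every $\lambda$ is a regular value, and

$$\int_\Omega\sum_{N(z)=\lambda}|\det DN(z)|^{-1}\,d\lambda\le\operatorname{vol}N^{-1}(\Omega).$$

This follows from Rademacher's theorem and the area formula [21].

$(F_2)$ A point at which a continuous map $N$ has an invertible derivative is isolated in its fibre and has local Brouwer degree $\pm1$ [22].

$(F_3)$ A monotone map from an open subset of $\mathbb R^p$ to $\mathbb R^p$ is differentiable almost everywhere [11, 12].

## 3. THE SELECTION MAP AND ITS MULTIPLIERS

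In this section the problem is admissible.

**Lemma 3.1.** *The map $\sigma$ is continuous. There is a map $Q:D\rightrightarrows B_{k/4}$, with closed graph and nonempty convex values, such that*

$$\|\sigma(d)-\sigma(d')\|^2\le2\langle q-q',d-d'\rangle,\qquad\forall q\in Q(d),\ q'\in Q(d').\tag{3.1}$$

*Proof.* Fix $d\in D$. The function $d'\mapsto\inf_{y\in\Gamma(d')}f(\sigma(d),y)$ is convex and $RL$-Lipschitz on $D$, and vanishes at $d$. It extends to a convex $RL$-Lipschitz function on $\mathbb R^p$. Write a subgradient of the extension at $d$ as $2m\,q(d)$. Then $|q(d)|\le k/4$ and

$$f(\sigma(d),\sigma(d'))\ge2m\langle q(d),d'-d\rangle .$$

Exchange $d$ and $d'$, add, and use $(A_1)$. This gives (3.1) for $q(d)$ and $q(d')$. In particular, $\|\Delta\sigma\|^2\le k|\Delta d|$, so $\sigma$ is continuous.

Now set

$$Q(d)=\bigcap_{\eta>0}\overline{\operatorname{conv}}\,q\big(D\cap(d+B_\eta)\big).$$

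This map has closed graph and nonempty convex values. Inequality (3.1) passes to $Q$ because $\sigma$ is continuous, $q$ is bounded, and the right-hand side is linear in $(q,q')$. $\square$

The next result parametrizes all solutions by a nonexpansive map.

**Proposition 3.1.** *For each $s\ge1$, there are maps $N:\mathbb R^p\to\mathbb R^p$ and $\xi:\mathbb R^p\to C$ with the following properties.*

(i) *For any two points of $\mathbb R^p$,*

$$|\Delta N|^2+(s-1)\|\Delta\xi\|^2+\big(\|\Delta\xi\|-|\Delta z-\Delta N|\big)^2\le|\Delta z|^2.\tag{3.2}$$

(ii) *For $\lambda\in\Omega$, one has $\mathrm{SQ}(\lambda)=\xi(N^{-1}(\lambda))$ and $N^{-1}(\lambda)\subset\lambda+B_{sk/4}$.*

(iii) *For $\lambda\in\Omega$, the degree of $N$ at $\lambda$ on every sufficiently large ball is $1$. In particular, $\mathrm{SQ}(\lambda)\ne\emptyset$.*

*Proof.* Let $\mathcal N_D$ be the normal cone map of $D$ and $P_D$ the projection onto $D$. Since $\mathcal N_D$ is monotone, (3.1) also holds for $Q+\mathcal N_D$. To $d\in D$ and $q\in Q(d)+\mathcal N_D(d)$ associate

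$$x=\sigma(d),\qquad\lambda=d-\rho(x),\qquad z=\lambda+sq .$$

For two such pairs, (3.1) and the nonexpansiveness of $\rho$ give

$$\|\Delta x\|^2\le2\langle\Delta q,\Delta\lambda\rangle+2|\Delta q|\,\|\Delta x\|.$$

Hence

$$|\Delta z|^2-|\Delta\lambda|^2=2s\langle\Delta q,\Delta\lambda\rangle+s^2|\Delta q|^2\ge(s-1)\|\Delta x\|^2+\big(\|\Delta x\|-s|\Delta q|\big)^2 .$$

Thus $z$ determines $\lambda$, then $q$, and then $x$.

Every $z\in\mathbb R^p$ occurs. Indeed, by Kakutani's theorem the map

$$(d,q_0)\mapsto\{P_D(z+\rho(\sigma(d))-sq_0)\}\times Q(d)$$

has a fixed point in $D\times B_{k/4}$. At this point, $z+\rho(\sigma(d))-sq_0-d\in\mathcal N_D(d)$. Setting $N(z)=\lambda$ and $\xi(z)=x$ proves (i). Note that $N$ is bounded.

The equality in (ii) follows from the definitions. If $N(z)\in\Omega$, then $d\in\Omega+\rho(C)\subset\operatorname{int}D$. So $\mathcal N_D(d)=\{0\}$ and $|q|\le k/4$, which gives the inclusion.

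For (iii), we use the linear homotopy from $N$ to the identity. It suffices to bound the solutions $z$ of $N(z)+\tau q=\lambda$ uniformly in $\tau\in[0,s]$. This equation reads $d+\tau q=\lambda+\rho(x)$. Write $q=q_0+n$ with $q_0\in Q(d)$ and $n\in\mathcal N_D(d)$, and let $\tau_0=4(r-|\lambda|)/k$.

If $\tau<\tau_0$, then $d+\tau n=(\lambda-\tau q_0)+\rho(x)\in\operatorname{int}D$. Since $d=P_D(d+\tau n)$, we get $d\in\operatorname{int}D$ and $n=0$. If $\tau\ge\tau_0$, then $|q|\le\operatorname{diam}(D)/\tau_0$. In both cases $z=N(z)+sq$ is bounded. $\square$

**Lemma 3.2.** *Let $\lambda\in\Omega$. If $t>\ell(\lambda)$, then (1.1) holds for all small $\varepsilon>0$ and all $\lambda'$ close to $\lambda$. If $t<\ell(\lambda)$, this is false, even when $1+t$ is replaced by any other constant.*

*Proof.* If $u\in\varepsilon\text{-SQ}(\lambda')$ and $x=S_{\lambda'}(u)$, then $x$ is an exact solution for the parameter $\lambda'+\rho(u)-\rho(x)$. Hence, when $\lambda'+B_\varepsilon\subset\Omega$, every point of $\varepsilon\text{-SQ}(\lambda')$ is within distance $\varepsilon$ of

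$$\bigcup_{|\lambda''-\lambda'|\le\varepsilon}\mathrm{SQ}(\lambda'').\tag{3.3}$$

For $t>\ell(\lambda)$, small $\varepsilon$ and $\lambda'$ near $\lambda$, we obtain

$$e\big(\varepsilon\text{-SQ}(\lambda'),\mathrm{SQ}(\lambda)\big)\le(1+t)\varepsilon+t|\lambda-\lambda'|.$$

The case $\lambda'=\lambda$ and the triangle inequality give the same bound for $e(\varepsilon\text{-SQ}(\lambda),\mathrm{SQ}(\lambda'))$. Exact solutions are approximate ones, so (1.1) follows.

The map $\mathrm{SQ}$ has closed graph and takes values in the compact set $\sigma(D)$. By (3.3), $\varepsilon\text{-SQ}(\lambda')\to\mathrm{SQ}(\lambda')$ in Hausdorff distance as $\varepsilon\to0$, for each $\lambda'\in\Omega$. Letting $\varepsilon\to0$ in (1.1) proves the second assertion. $\square$

## 4. FOLDED QUASI-VARIATIONAL INEQUALITIES

Fix $m,r>0$ and constants satisfying

$$0<k'<k,\qquad0<L\le\frac{k-k'}{4r+8k},\qquad R=\frac{mk}{2L}.\tag{4.1}$$

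These conditions do not involve $p$. Put

$$\mu=\frac{k+k'}8,\qquad c=\Big(1+\frac{k'}{4r}\Big)^{-1},\qquad J'=c^{-p}.$$

We begin with a converse to Lemma 3.1.

**Lemma 4.1.** *Let $D=B_{r_1}$ with $r\le r_1\le r+\mu$. Let $q:D\to\mathbb R^p$ and $g:D\to\mathbb R^n$ be continuous and bounded in norm by $\mu$, and suppose that*

$$|\Delta g|^2\le2\langle\Delta q,\Delta d\rangle.\tag{4.2}$$

*Let $Y$ be the closed ball of radius $\mu$ about $0$ in $\mathbb R^n$. In the Euclidean space $\mathbb R^{p+n}$, set $C=LD\times Y$, $\Gamma(d)=\{Ld\}\times Y$ and*

$$T(Ld,y)=m\Big(\frac2Lq(d)+Ld,\ 2(y-g(d))\Big).$$

*Then $\Gamma$ is $L$-Lipschitz with convex graph. Moreover, $f(x,x')=\langle T(x),x'-x\rangle$ satisfies $(A_1)$–$(A_3)$, with $\sigma(d)=(Ld,g(d))$.*

*Proof.* The assertions on $\Gamma$ are clear. By (4.2),

$$\begin{aligned}\frac1m\langle\Delta T,\Delta x\rangle&=2\langle\Delta q,\Delta d\rangle+L^2|\Delta d|^2+2|\Delta y|^2-2\langle\Delta g,\Delta y\rangle\\&\ge|\Delta x|^2+|\Delta y-\Delta g|^2 .\end{aligned}$$

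By (4.1),

$$\frac{|T|}m\le\frac{2\mu}L+L(r+\mu)+4\mu\le\frac{2\mu}L+r+2k\le\frac k{2L}.$$

Finally, the second component of $T$ vanishes at $(Ld,g(d))$. This point therefore solves the variational inequality on $\Gamma(d)$. $\square$

Since $\mu>k'/4$, we can fix $\delta\in(0,1)$ such that

$$\delta(1+r+\mu)<c(r+\mu)-r.\tag{4.3}$$

**Lemma 4.2.** *Let $(N,a):\mathbb R^p\to\mathbb R^p\times\mathbb R$ be nonexpansive, with*

$$|N(z)-cz|+|a(z)|\le\delta(1+|z|),\qquad\forall z\in\mathbb R^p.\tag{4.4}$$

*Then there is an admissible quasi-variational inequality in $\mathbb R^{2p+1}$, with constants $m,R,L$, such that*

$$\mathrm{SQ}(\lambda)=\{(Lz,\ z-\lambda,\ a(z)):z\in N^{-1}(\lambda)\},\qquad\forall\lambda\in\Omega.$$

*Its operator is $11m/L^2$-Lipschitz, and is piecewise affine if $(N,a)$ is.*

*Proof.* Let $D=B_{r+\mu}$, $q(d)=d-N(d)$ and $g=(q,a)$. On $D$, (4.3) and (4.4) give

$$|g|\le(1-c)(r+\mu)+\delta(1+r+\mu)<\mu .$$

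Nonexpansiveness gives

$$|\Delta g|^2\le|\Delta q|^2+|\Delta d|^2-|\Delta d-\Delta q|^2=2\langle\Delta q,\Delta d\rangle .$$

Apply Lemma 4.1 and take $\rho(Ld,y)=(y_1,\dots,y_p)$. Then $\Omega+\rho(C)\subset D$, so the problem is admissible.

The point $\sigma(d)$ solves it exactly when $d=\lambda+q(d)$, that is, when $N(d)=\lambda$. Also $N^{-1}(\Omega)\subset D$, because $|N(z)|\ge c|z|-\delta(1+|z|)>r$ outside $D$.

Finally, $|\Delta q|\le|\Delta g|\le2|\Delta d|$. Thus the Lipschitz constant of $T$ is at most $m(4/L^2+3+4/L)\le11m/L^2$. $\square$

For $\eta>0$, let $\omega(t)=\operatorname{dist}(t,2\eta\mathbb Z)$. This sawtooth takes values in $[0,\eta]$. Its directional derivatives satisfy $|\omega'(t;\tau)|=|\tau|$ at every $t$, including the corners.

**Lemma 4.3.** *Let $u,v\in\mathbb R$. Define functions on $\mathbb R^p$ by $\alpha_0=0$ and $\alpha_i(\lambda)=\omega(u\lambda_i+v\alpha_{i-1}(\lambda))$. Then, at every $\lambda$,*

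$$\limsup_{\lambda'\to\lambda}\frac{|\alpha_p(\lambda')-\alpha_p(\lambda)|}{|\lambda'-\lambda|}=|u|\big(1+v^2+\dots+v^{2(p-1)}\big)^{1/2}.$$

*Proof.* The functions are piecewise affine, so the upper limit for $\alpha_i$ equals $t_i=\max_{|w|\le1}|\alpha_i'(\lambda;w)|$. We have

$$|\alpha_i'(\lambda;w)|=|uw_i+v\alpha_{i-1}'(\lambda;w)|.$$

The last derivative is positively homogeneous and depends only on $w_1,\dots,w_{i-1}$. The sign of $w_i$ can be chosen freely. The Cauchy–Schwarz inequality and its equality case give $t_i^2=u^2+v^2t_{i-1}^2$, with $t_0=0$. $\square$

We now define the basic folding. Let $b=\sqrt{1-c^2}$ and $a_0=0$. For $z\in\mathbb R^p$ and $i=1,\dots,p$, put

$$M_i=cz_i+ba_{i-1},\qquad s_i=bz_i-ca_{i-1},\qquad a_i=\omega(s_i).\tag{4.5}$$

On a large scale, $M=(M_1,\dots,M_p)$ shrinks all directions by the factor $c$. On a small scale, it concentrates the whole loss of volume in one direction.

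**Proposition 4.1.** *The maps in (4.5) have the following properties.*

(i) *$(M,a_p)$ is nonexpansive, $|M(z)-cz|\le\eta\sqrt p$, and $|a_p|\le\eta$.*

(ii) *$M$ is a homeomorphism of $\mathbb R^p$. It is affine on each cell of a locally finite tiling by parallelepipeds, and its singular values on each cell are $1,\dots,1,1/J'$.*

(iii) *The pointwise Lipschitz modulus of $a_p\circ M^{-1}$ equals $\sqrt{J'^2-1}$ at every point.*

*Proof.* The map $(z_i,a_{i-1})\mapsto(M_i,s_i)$ is orthogonal, and $\omega$ is nonexpansive. Thus

$$|\Delta M_i|^2+|\Delta a_i|^2\le|\Delta z_i|^2+|\Delta a_{i-1}|^2 .$$

Summing over $i$, we get

$$|\Delta M|^2+|\Delta a_p|^2\le|\Delta z|^2.\tag{4.6}$$

Together with $0\le\omega\le\eta$, this proves (i).

Since $a_{i-1}$ depends only on $z_1,\dots,z_{i-1}$, both $M$ and $(s_1,\dots,s_p)$ are triangular homeomorphisms. Take as cells the preimages, under the second map, of the cubes of the grid $\eta\mathbb Z^p$. On each cell all the functions in (4.5) are affine, and (4.6) is an equality. Hence $A=DM$ satisfies

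$$A^TA=I-\nabla a_p\nabla a_p^T .$$

So $p-1$ of its singular values equal $1$. Since $A$ is triangular with diagonal entries $c$, the remaining one is $c^p$. This proves (ii).

Finally, let $\alpha_i=a_i\circ M^{-1}$. Eliminating $z_i$ from (4.5) gives

$$\alpha_i(\lambda)=\omega\big((b\lambda_i-\alpha_{i-1}(\lambda))/c\big).$$

Lemma 4.3, with $u^2=c^{-2}-1$ and $v^2=c^{-2}$, gives (iii). $\square$

The compressed direction leaves room for pleats. We use them to destroy uniqueness.

**Proposition 4.2.** *Let $\theta<\min\{1,(J'-1)/2\}$. There is a nonexpansive map $N:\mathbb R^p\to\mathbb R^p$, satisfying (4.4) with $a=0$, such that the points of $\Omega$ with at least two preimages have volume at least $\theta\operatorname{vol}\Omega$. If $J'\ge3$, one can arrange that every point of $\Omega$ has at least two preimages.*

*Proof.* Take $M$ as above with $\eta\sqrt p\le\delta/3$. Let $\mathcal P$ be the finite family of images of cells that meet $B_{r+1}$. Let $H_1,\dots,H_n$ be the hyperplanes containing their facets. Choose $w>0$ with $2\cdot3^nw\le\delta/3$.

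*Step 1: pleating the cells.* For $\tau>0$, define a continuous function $\zeta:\mathbb R\to\mathbb R$ by $\zeta(0)=0$ and the following $\tau$-periodic pattern of slopes. The slope is $J'$ on an interval of length $\frac\tau2(1+1/J')$, and then $-J'$ on an interval of length $\frac\tau2(1-1/J')$.

The function $\psi(t)=\zeta(t)-t$ is $\tau$-periodic. Take $\tau$ so small that $|\psi|\le\delta w$. Each descending piece of $\zeta$ has height $\tau(J'-1)/2$, and $\zeta$ takes every value of that closed piece at least twice. These values form a $\tau$-periodic set $E_\tau$ of density $\min\{1,(J'-1)/2\}$. If $J'\ge3$, then $E_\tau=\mathbb R$.

Let $P\in\mathcal P$, and let $A$ be the derivative of $M$ on $M^{-1}(P)$. By Proposition 4.1(ii), there is a unit vector $\nu=\nu_P$ such that

$$AA^T=I-(1-J'^{-2})\nu\nu^T .$$

For $y\in P$, put

$$\Psi(y)=y+\chi(y)\,\psi(\langle y,\nu\rangle)\,\nu,\qquad\chi(y)=\min\{1,\operatorname{dist}(y,\partial P)/w\}.$$

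Put $\Psi(y)=y$ outside $\bigcup\mathcal P$. The map $\Psi$ is Lipschitz and moves points by at most $w$. It is onto by Brouwer's theorem.

Let $G=\Psi\circ M$. Almost everywhere on $M^{-1}(P)$,

$$DG=(I+\chi\psi'\nu\nu^T)A+\psi\,\nu\,\nabla\chi^TA .$$

The number $1+\chi\psi'$ is a convex combination of $1$ and $\pm J'$. The first term therefore has singular values $1,\dots,1$ and $|1+\chi\psi'|/J'\le1$. The second term has norm at most $\delta$. Hence $G$ is $(1+\delta)$-Lipschitz.

*Step 2: counting preimages.* Suppose that

$$y\in P,\qquad\operatorname{dist}(y,\partial P)\ge2w,\qquad t:=\langle y,\nu_P\rangle\in E_\tau.\tag{4.7}$$

Choose $t_1\ne t_2$ with $\zeta(t_j)=t$, and set $y_j=y+(t_j-t)\nu_P$. Since $|t_j-t|=|\psi(t_j)|\le w$, we have $\chi(y_j)=1$ and $\Psi(y_j)=y$. Thus $y$ has at least two preimages under $G$.

Let $\tau\to0$ and then $w\to0$. The proportion of points of $\Omega$ satisfying (4.7) for some $P$ tends to the density of $E_\tau$. So it exceeds $\theta$ for suitable $w$ and $\tau$. The map $N(z)=G(z/(1+\delta))$ is nonexpansive and satisfies

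$$|N(z)-cz|\le\eta\sqrt p+w+\delta|z|.$$

This proves the first assertion.

*Step 3: covering the remaining points.* Suppose that $J'\ge3$. By Step 2, a point of $B_{r+1}$ has two preimages under $G$ unless it lies within $2w$ of some $H_j$.

Put $w_j=2\cdot3^{j-1}w$. Let $F_j$ preserve the coordinates parallel to $H_j$ and transform the signed distance $t$ to $H_j$ by

$$t\mapsto\begin{cases}t+2w_j,&t\le-w_j,\\-t,&|t|\le w_j,\\t-2w_j,&t\ge w_j.\end{cases}$$

This map is nonexpansive and onto, and it moves points by at most $2w_j$. Every point within $w_j$ of $H_j$ shares its image with another point.

Let $F=F_n\circ\dots\circ F_1$, which moves points by less than $2\cdot3^nw$. If $\operatorname{dist}(y,H_j)\le2w$, then $F_{j-1}\circ\dots\circ F_1(y)$ lies within

$$2w+2\sum_{i<j}w_i=w_j$$

of $H_j$. Since all the $F_i$ are onto, $y$ shares its image under $F$ with another point.

Given $\lambda\in\Omega$, choose $y\in F^{-1}(\lambda)\subset B_{r+1}$. Either $y$ has two preimages under $G$, or $\lambda$ has two preimages under $F$. As $G$ is onto, $\lambda$ has two preimages under $F\circ G$ in both cases. The map $N(z)=F(G(z/(1+\delta)))$ is nonexpansive, and it satisfies (4.4) by the choice of $\eta$ and $w$. $\square$

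## 5. PARAMETRIC (QEP): THE LIMITS OF LIPSCHITZ STABILITY

We can now prove the main result.

**Theorem 5.1.**

(a) *Under (4.1), for every $p\ge1$ there is an admissible quasi-variational inequality in $\mathbb R^{2p+1}$, with constants $m,R,L$ and a piecewise affine $11m/L^2$-Lipschitz operator, such that at every $\lambda\in\Omega$ the solution is unique and*

$$\ell(\lambda)\ge\sqrt{\Big(1+\frac{k'}{4r}\Big)^{2p}-1}.$$

(b) *For every admissible problem, the mean of $\ell$ over $\Omega$ is at most $3\sqrt{J^2-1}$.*

*In particular, (1.2) holds.*

*Proof.* (a) Choose $\eta$ with $\eta(\sqrt p+1)\le\delta$, and apply Lemma 4.2 to $(M,a_p)$. The solution is unique because $M$ is bijective. Its last coordinate is $a_p(M^{-1}(\lambda))$, so Proposition 4.1(iii) gives the bound.

(b) Fix $s\ge1$ and take $N,\xi$ from Proposition 3.1. Let $\lambda\in\Omega$ be a regular value of $N$. Its fibre is nonempty, compact and discrete, say $\{z_1,\dots,z_j\}$. Put

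$$W_s(\lambda)=\sum_{i=1}^j|\det DN(z_i)|^{-1}.$$

All singular values of $DN(z_i)$ are at most $1$. Consequently,

$$W_s(\lambda)\ge j\ge1,\qquad\|DN(z_i)^{-1}\|\le W_s(\lambda).\tag{5.1}$$

By $(F_1)$ and Proposition 3.1(ii),

$$\operatorname{mean}W_s\le\Big(1+\frac{sk}{4r}\Big)^p\le J^s.\tag{5.2}$$

Let $\lambda'\to\lambda$. The fibres $N^{-1}(\lambda')$ are uniformly bounded, so each of their points lies within $o(1)$ of some $z_i$. Conversely, by $(F_2)$, each $z_i$ lies within $o(1)$ of a point of $N^{-1}(\lambda')$. For these pairs, differentiability and (5.1) give

$$|\Delta z|\le(W_s(\lambda)+o(1))\,|\lambda-\lambda'|.$$

For $s=1$, (3.2) implies $\|\Delta\xi\|\le2|\Delta z|+|\Delta N|$. For $s=2$, it implies $\|\Delta\xi\|^2\le|\Delta z|^2-|\Delta N|^2$. Hence, almost everywhere,

$$\ell\le2W_1+1,\qquad\ell\le\sqrt{W_2^2-1}.$$

The function $t\mapsto\sqrt{t^2-1}$ is concave and increasing on $[1,\infty)$. Jensen's inequality and (5.2) yield

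$$\operatorname{mean}\ell\le\min\big\{2J+1,\ \sqrt{J^4-1}\big\}.$$

The first term is at most $3\sqrt{J^2-1}$ when $J\ge2$, and the second is when $J\le2$. This proves (b).

Letting $k'\uparrow k$ in (a), with $L$ and $R$ chosen by (4.1), completes the proof of (1.2). $\square$

For uniqueness, the upper and lower bounds coincide. Let $U$ be the set of $\lambda\in\Omega$ with more than one solution. It is measurable, since $\operatorname{diam}\mathrm{SQ}(\cdot)$ is upper semicontinuous.

**Theorem 5.2.** *Over all admissible problems with given $k,r,p$,*

$$\sup\frac{\operatorname{vol}U}{\operatorname{vol}\Omega}=\min\Big\{1,\frac{J-1}2\Big\}.$$

*Let $r_p$ be as in (1.3). If $r>r_p$, every such problem has a unique solution on a set of positive measure. If $r<r_p$, one of these problems is a quasi-variational inequality with a Lipschitz operator and $U=\Omega$.*

*Proof.* Take $s=1$ in Proposition 3.1. By assertion (iii) of that proposition and $(F_2)$, every regular value in $\Omega$ has an odd number of preimages. A regular value in $U$ therefore has at least three. From (5.1) and (5.2),

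$$\operatorname{vol}\Omega+2\operatorname{vol}U\le\int_\Omega W_1\le J\operatorname{vol}\Omega .$$

This is the upper bound. The lower bound follows from Proposition 4.2 and Lemma 4.2 on letting $k'\uparrow k$.

Finally, $r>r_p$ means $J<3$, and $r<r_p$ means $J>3$. In the second case, choose $k'<k$ with $J'\ge3$ and use the last assertion of Proposition 4.2. $\square$

We finish with the two classes from which the quasi-equilibrium model arises. For equilibrium problems, the growth in $p$ is only that of a square root.

**Theorem 5.3.** *For every admissible problem with $\rho=0$, the mean of $\ell^2$ over $\Omega$ is at most $pk/(2r)$. Over all such problems with given $k,r,p$,*

$$\sup\ \inf_{\lambda\in\Omega}\ell(\lambda)=\sqrt{\frac{pk}{2r}}.$$

*Proof.* Here $\mathrm{SQ}(\lambda)=\{\sigma(\lambda)\}$. A selection $q$ of the map $Q$ in Lemma 3.1 is monotone. By $(F_3)$ and (3.1), almost everywhere in $\Omega$,

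$$\ell^2\le2\max_{|w|=1}\langle Dq\,w,w\rangle\le2\operatorname{tr}Dq .$$

Fix $r_1<r$. Mollifications of $q$ are monotone and bounded by $k/4$ on $B_{r_1}$. Their divergences are nonnegative and, by the divergence theorem, have mean at most $pk/(4r_1)$ over $B_{r_1}$. They converge to $\operatorname{tr}Dq$ at each point of differentiability. Fatou's lemma, followed by $r_1\uparrow r$, proves the upper bound.

For the lower bound, assume (4.1). Take the functions $\alpha_i$ of Lemma 4.3 with $u=v=1$. They satisfy

$$|\Delta\alpha_i|^2\le|\Delta\alpha_{i-1}|^2+\Delta d_i\,(\Delta d_i+2\Delta\alpha_{i-1}).$$

Summing over $i$ shows that (4.2) holds for

$$g(d)=\sqrt{\frac{k'}{2r}}\,\alpha_p(d),\qquad q_i(d)=\frac{k'}{4r}\big(d_i+2\alpha_{i-1}(d)\big).$$

For small $\eta$, both maps are bounded by $\mu$ on $D=B_r$. Lemma 4.1, with $\rho=0$, gives an admissible problem. By Lemma 4.3, it satisfies $\ell\ge\sqrt{pk'/(2r)}$ everywhere. Now let $k'\uparrow k$. $\square$

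For quasi-optimization, the dimension disappears. The proof touches the value function with a paraboloid, as in the Alexandrov–Bakelman–Pucci method [23].

**Theorem 5.4.** *Consider an admissible problem in which $\sigma(d)$ minimizes a function $\varphi:C\to\mathbb R$ over $\Gamma(d)$ for every $d\in D$. Assume that $\varphi$ is $R$-Lipschitz and that, for $x,y\in C$ and $\tau\in[0,1]$,*

$$\varphi((1-\tau)x+\tau y)\le(1-\tau)\varphi(x)+\tau\varphi(y)-\frac m2\tau(1-\tau)\|x-y\|^2 .$$

*If $r>k$ and $\kappa=\sqrt{k/r}$, then there is $\lambda\in\Omega$ at which the solution is unique and*

$$h(\mathrm{SQ}(\lambda),\mathrm{SQ}(\lambda'))\le\frac\kappa{1-\kappa}|\lambda-\lambda'|,\qquad\forall\lambda'\in\Omega.$$

*Proof.* The value function $V=\varphi\circ\sigma$ is convex and $RL$-Lipschitz. Apply the assumed inequality to $\sigma(d)$ and $\sigma(d')$, use convexity of the graph of $\Gamma$, and let $\tau\to0$. For every subgradient $\pi$ of $V$ at $d$, this gives

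$$\frac m2\|\sigma(d')-\sigma(d)\|^2\le V(d')-V(d)-\langle\pi,d'-d\rangle.\tag{5.3}$$

Choose $x_0\in\mathrm{SQ}(0)$ and put $d_0=\rho(x_0)$. Then $x_0=\sigma(d_0)$ and $d_0+\Omega\subset D$. Let $d$ maximize

$$V-\frac{m\kappa^2}2|\cdot-d_0|^2$$

over $D$. Moving from $d$ towards $d_0$ shows that $m\kappa^2|d-d_0|\le RL$, that is, $|d-d_0|\le r/2$. Thus $d\in\operatorname{int}D$.

By maximality, the only subgradient of $V$ at $d$ is $\pi=m\kappa^2(d-d_0)$. Maximality also bounds the right-hand side of (5.3) by $\frac{m\kappa^2}2|d'-d|^2$. Hence

$$\|\sigma(d')-\sigma(d)\|\le\kappa|d'-d|,\qquad\forall d'\in D.$$

Set $x=\sigma(d)$ and $\lambda=d-\rho(x)$. Then $|\lambda|\le(1+\kappa)|d-d_0|<r$ and $x\in\mathrm{SQ}(\lambda)$. For $x'\in\mathrm{SQ}(\lambda')$, take $d'=\lambda'+\rho(x')$ to obtain

$$\|x'-x\|\le\kappa\big(|\lambda'-\lambda|+\|x'-x\|\big).$$

Both assertions follow. $\square$

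**Remark 5.1.** We record the scope of these results.

- When $k<1$, the examples of Theorems 5.1 and 5.2 satisfy all the hypotheses of [4, Theorem 6.3], with strong monotonicity of order two in place of order one. They do not contradict that theorem. They show that a version of it for strongly monotone operators cannot have a dimension-free constant, even at a single freely chosen parameter.
- Our upper bounds are pointwise: one of the two parameters in (1.1) is held fixed. They do not assert Lipschitz continuity on a neighbourhood. The lower bounds apply to that stronger property as well.
- The suprema are taken with $k$ fixed, and our examples approach the stated values as $L\to0$. Exponential growth already occurs for fixed $m,R,L$ satisfying (4.1).
- Theorems 5.2 and 5.3 give exact constants. In (1.2), the exact value within the factor $3$ remains open.
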